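# Distributional Bellman Operators of Square-Root Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear sketch Bellman operators learn return distributions without imputation, but they generally let each coordinate bootstrap from all the others. We study how much of this coupling is needed. The *depth* of a sketch is the largest number of distinct coordinates on a chain of bootstrapping dependencies. Take rewards in $[0,1]$, a discount $\gamma\ge 1/2$, and returns normalised to $[0,1]$. The first $k$ moments have depth $k$ and worst-case Wasserstein error of order $1/k$. We construct feedforward linear sketches of depth $k$ with error $O(1/k^2)$ in every finite environment. This order is optimal among feedforward sketches when $k\le 1/(1-\gamma)$. It is optimal up to a factor $\log k$ among all linear sketches, of any size and with any decoder, when the horizon is at least of order $k^3\log k$. A second construction reaches error $\varepsilon$ with depth $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ coordinates, up to logarithmic factors and independently of the horizon. Both constructions use complex-valued auxiliary coordinates.

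## 1 Introduction

Distributional reinforcement learning (RL) predicts the law of the random return (Morimura et al., 2010; Bellemare et al., 2017; 2023). A distributional agent holds many predictions per state, and the target for one prediction usually involves the others. Tano et al. (2020) identified this non-locality as an obstacle to implementing distributional RL in neural circuits.

Wenliang et al. (2023) simplified the interaction. Their *sketch Bellman operator* replaces the imputation step of Rowland et al. (2019) with a reward-dependent matrix of Bellman coefficients. This matrix is in general dense. Two known schemes have much more structure. In the basic Laplace code of Tano et al. (2020) the predictions do not interact, and they describe the reward at each future time separately. In moment recursions (Sobel, 1982) each prediction uses only itself and earlier ones, and $k$ moments give Wasserstein error $O(1/k)$ (Bringas Miranda et al., 2026).

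Here we ask how long a chain of interacting predictions must be in order to represent the return distribution to accuracy $\varepsilon$. Moments suggest the answer $1/\varepsilon$. We show that for linear updates at long horizons the answer is $\varepsilon^{-1/2}$, up to a logarithm. There are three contributions, all for bounded rewards and $\gamma\ge1/2$.

- We give feedforward sketches of depth $k$ with error $O(1/k^2)$.
- We show that this order cannot be improved by feedforward sketches when $k\le1/(1-\gamma)$. Recurrent connections gain at most a factor $\log k$ when the horizon is at least of order $k^3\log k$.
- We obtain the square-root depth together with the optimal number of coordinates, both up to logarithmic factors.

In algorithmic terms, distributional policy evaluation reduces to $\tilde O(1/\varepsilon)$ scalar evaluation problems, with complex reward-dependent discounts, which can be solved in $\tilde O(\varepsilon^{-1/2})$ parallel rounds.

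## 2 Background

Fixing a policy gives a Markov reward process (MRP), with trajectory $(X_t,R_t)_{t\ge0}$ and generic transition $(x,R,X')$. We write $\mathbb E_x$ for expectation given $X_0=x$. All MRPs have finitely many states and finitely many reward values, with no bound on either number. Rewards lie in $[0,1]$.

We fix $\gamma\in[1/2,1)$ and put $\beta=-\log\gamma$, so that $1-\gamma\le\beta\le2(1-\gamma)$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

### 2.1 Return distributions and the Bellman equation

The normalised return is
$$G=(1-\gamma)\sum_{t\ge0}\gamma^tR_t\in[0,1].$$
Its law from state $x$ is $\eta(x)$. We compare laws in the Wasserstein distance $w_1$.

In terms of characteristic functions, the distributional Bellman equation reads
$$\mathbb E_x\big[e^{i\xi G}\big]=\mathbb E_x\Big[e^{i(1-\gamma)\xi R}\;\mathbb E_{X'}\big[e^{i\gamma\xi G}\big]\Big]\tag{1}$$
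(see Farahmand, 2019). Thus frequency $\xi$ bootstraps from $\gamma\xi$, which bootstraps from $\gamma^2\xi$, and so on. The length of this chain grows with the horizon.

### 2.2 Sketches and Bellman coefficients

For a feature map $\phi$, Wenliang et al. (2023) choose matrices $B_r$ with $\phi((1-\gamma)r+\gamma g)\approx B_r\phi(g)$. Their algorithm Sketch-DP iterates $U(x)\leftarrow\mathbb E_x[B_RU(X')]$ to approximate the mean embedding $\mathbb E_x[\phi(G)]$. We keep this form of update and allow any coefficients.

**Definition 2.1 (Linear sketch).** A linear sketch with $m$ *units* consists of bounded families $B_r\in\mathbb C^{m\times m}$ and $v_r\in\mathbb C^m$, indexed by $r\in[0,1]$, such that
$$U(x)=\mathbb E_x[v_R+B_RU(X')]\tag{2}$$
has a unique solution in every MRP. The coefficients may depend on $\gamma$, but not on the MRP.

The offset $v_r$ plays the role of a constant feature. A unit need not be the expectation of a function of $G$, so auxiliary predictions are permitted.

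## 3 The depth of a Bellman sketch

**Definition 3.1 (Depth).** The *wiring* of a sketch has an edge $i\to j$, for $i\ne j$, whenever $(B_r)_{ij}\neq0$ for some $r$. The *depth* is the largest number of distinct units visited by a directed walk. The sketch is *feedforward* if its wiring is acyclic. A feedforward sketch is *stable* if $\sup_r|(B_r)_{ii}|<1$ for all $i$.

Every unit may bootstrap from itself. Independent units have depth one, and any number of independent circuits of $k$ units has depth at most $k$.

A feedforward sketch of depth $k$ splits into $k$ layers. Given the earlier layers, each unit solves its own scalar Bellman equation, with discount $(B_R)_{ii}$. If the sketch is stable, weighting the layers geometrically gives a weighted maximum norm in which $\sup_r\|B_r\|<1$. Equation (2) then has a unique solution, and Sketch-DP converges to it geometrically.

**Definition 3.2 (Resolution and accuracy).** The *resolution* of a sketch is the supremum of $w_1(\eta(x),\eta(y))$ over all MRPs and all states with $U(x)=U(y)$. The sketch is *$\varepsilon$-accurate* if every 1-Lipschitz $f:[0,1]\to\mathbb R$ has a real-affine readout $\ell_f$ such that
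$$|\ell_f(U(x))-\mathbb E_x[f(G)]|\le\varepsilon$$
at every state of every MRP.

If the resolution is $\rho$, every map from $U(x)$ to a distribution has worst-case $w_1$ error at least $\rho/2$. Returning any return law compatible with $U(x)$ has error at most $\rho$, because two MRPs can be joined into one. By Kantorovich–Rubinstein duality, an $\varepsilon$-accurate sketch has resolution at most $2\varepsilon$. It also provides the mean embedding of every Lipschitz feature map through an affine readout.

### 3.1 Main results

Let $\rho_k(\gamma)$ be the infimum of the resolution over linear sketches of depth at most $k$, with any number of units. Let $\rho^{\rm ff}_k(\gamma)\ge\rho_k(\gamma)$ be the same infimum over feedforward sketches.

**Theorem 3.3 (Depth and resolution).** *Let $\gamma\in[1/2,1)$ and $k\ge1$.*

*(a) We have*
$$\frac{c\,\gamma^{2k}}{k^2}\le\rho_k^{\rm ff}(\gamma)\le\frac{C\,\gamma^{k/3}}{k^2}.$$
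*The upper bound is attained by a stable sketch with affine readouts. In particular, $\rho^{\rm ff}_k(\gamma)$ has order $k^{-2}$ whenever $k\le1/(1-\gamma)$.*

*(b) If $1/(1-\gamma)\ge Ck^3\log(k+1)$, then*
$$\frac{c}{k^2\log(k+1)}\le\rho_k(\gamma)\le\frac C{k^2}.$$

**Theorem 3.4 (Depth and size together).** *For every $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-accurate stable feedforward sketch with*
$$\text{depth }O\big(\varepsilon^{-1/2}\log^2(1/\varepsilon)\big)\quad\text{and}\quad O\big(\varepsilon^{-1}\log^6(1/\varepsilon)\big)\text{ units}.$$
*Every linear sketch with $m$ units has resolution at least $1/(2m+1)$.*

The last statement also shows that the $O(1/k)$ rate of the first $k$ moments is tight. As an illustration, estimating the law of the unnormalised return to within one unit of reward takes moments of order $1/(1-\gamma)$. Depth of order $1/\sqrt{1-\gamma}$ is enough.

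*Remark 3.5 (Real coefficients).* Splitting units into real and imaginary parts at most doubles size and depth. Theorem 3.3(b) and the size and depth bounds of Theorem 3.4 therefore hold for real sketches too. The two halves of a unit may feed each other.

*Remark 3.6 (Invariance).* Depth depends on the basis, whereas resolution does not. The lower bounds therefore apply to every sketch that has depth $k$ in some reward-independent basis.

### 3.2 Depth at work

Suppose that state $x$ emits $0101$ or $1010$ with equal probability, and that state $y$ emits $0110$ or $1001$. Both then emit zeros forever. The returns have the same mean and different variances.

A single unit acts on $(1,U)^\top$ through the matrices $\tilde B_r=\left(\begin{smallmatrix}1&0\\v_r&B_r\end{smallmatrix}\right)$. The difference between the two states is governed by
$$\tfrac12(\tilde B_0\tilde B_1-\tilde B_1\tilde B_0)^2 .$$
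This vanishes, because the commutator is strictly triangular. No population of independent linear units can therefore distinguish $x$ from $y$.

To defeat $k$ layers, we fit $k+1$ such exchanges into one horizon. Each exchange moves about $1/k$ of the return by about $1/k$ of the horizon. This is the origin of the scale $1/k^2$.

## 4 Error analysis

The propositions of this section are proved in Appendix A. The first reduces accuracy to the estimation of Fourier features.

**Proposition 4.1 (Fourier features to accuracy).** *Suppose that at every state of every MRP there is a real random variable $Z$ with $\mathbb E_x|Z-G|\le\delta_1$. Suppose also that, for $l=1,\dots,M$, a fixed affine function of $U(x)$ is within $\delta_2$ of $\mathbb E_x[e^{i\pi lZ}]$. Then the sketch is $O(1/M+\delta_1+\delta_2)$-accurate.*

We must therefore reach frequency $\xi$ with depth $\sqrt\xi$. Equation (1) suggests keeping a *clock* that records the current frequency. We divide the range of the clock into $L$ groups, and freeze the phase $e^{i(1-\gamma)\xi r}$ within each group. The frozen phase commutes with the clock. The clock can then be diagonalised, so that a whole group costs a single layer.

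Freezing makes a total phase error of order $\xi/L$. An expansion of that order corrects it, at a cost of one layer per order. The depth is thus $O(L+\xi/L)$, and we take $L$ of order $\sqrt\xi$.

**Proposition 4.2 (A thinning clock).** *For integers $q\ge18$ and $0\le b\le q$, there is a stable feedforward sketch of depth at most $2q+b$, with $O(q^7\gamma^{-b})$ units, that is $O(\gamma^b/q^2)$-accurate.*

This construction uses a separate clock for each frequency. Sharing a periodic clock among all frequencies saves almost all of the units.

**Proposition 4.3 (A periodic clock).** *Let $\Xi\ge C$ and $\Lambda=\log\Xi$. There is a stable feedforward sketch of depth $O(\sqrt\Xi\,\Lambda^2)$, with $O(\Xi\Lambda^6)$ units, such that for each $\xi\in[1,\Xi]$ a fixed affine function of $U(x)$ is always within $O(1/\Xi)$ of $\mathbb E_x[e^{i\xi G}]$.*

For the lower bounds, define the block matrices $\tilde B_r$ as in Section 3.2. For a reward word $w=r_0\cdots r_{T-1}$, put
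$$\tilde B_w=\tilde B_{r_0}\cdots\tilde B_{r_{T-1}},\qquad G(w)=(1-\gamma)\sum_{t<T}\gamma^tr_t.$$

**Proposition 4.4 (Matrix identities to indistinguishable states).** *Let $P_+$ and $P_-$ be finitely supported laws on reward words of a common positive length. If*
$$\mathbb E_{P_+}[\tilde B_w]=\mathbb E_{P_-}[\tilde B_w],\tag{3}$$
*then the resolution is at least the $w_1$ distance between the two laws of $G(w)$. Moreover, if (3) holds for every assignment of square matrices of a common size at most $k+1$ to the rewards, then it holds for every sketch of depth at most $k$.*

Products of commutators supply identities for feedforward sketches, but they do not vanish on recurrent circuits. For those we use a spectral constraint: an $n\times n$ matrix has at most $n$ eigenvalues with which to tell apart $n+1$ reward-free gaps.

**Proposition 4.5 (An identity visible in the return).** *Let $n\ge2$ and $\lambda=\lceil\sum_{h=1}^n1/h\rceil$, and suppose that $\beta\le1/(60n^3\lambda)$. There are laws $P_\pm$ that satisfy (3) for all matrices of size at most $n$, and whose return laws are at least $c/(n^2\lambda)$ apart in $w_1$.*

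The main results now follow.

*Proof of Theorem 3.3.* For $k\ge54$, the upper bounds are Proposition 4.2 with $q=b=\lfloor k/3\rfloor$. Smaller $k$ are covered by enlarging $C$. The lower bound in (b) follows from Propositions 4.4 and 4.5 with $n=k+1$.

For the lower bound in (a), fix an integer $b\ge1$ and concatenate $k+1$ blocks. Block $j\in\{0,\dots,k\}$ consists of $b$ rewards equal to $r_j=\gamma^{2b(k-j)}$ and $b$ zeros, with either run first. Let $P_+$ be uniform on the words in which an even number of blocks start with the non-zero run. Let $P_-$ be uniform on the remaining words.

The difference between the two sides of (3) is a multiple of
$$\prod_{j=0}^k\big(\tilde B_{r_j}^b\tilde B_0^b-\tilde B_0^b\tilde B_{r_j}^b\big).$$
The matrices $\tilde B_r$ have acyclic wiring of depth at most $k+1$. Each factor has zero diagonal, so it moves strictly forward in this wiring. The product of $k+1$ factors therefore vanishes.

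Exchanging the two runs in any block changes the return by the same amount,
$$\Delta=\gamma^{2bk}(1-\gamma^b)^2.$$
The supports of the two return laws are thus at least $\Delta$ apart. If $\beta k\le1$, take $b=\lfloor1/(\beta k)\rfloor$. Then $\beta b\in[1/(2k),1/k]$, and $\Delta\ge c/k^2$. Otherwise take $b=1$. Then $1-\gamma\ge1/(2k)$, and $\Delta\ge\gamma^{2k}/(4k^2)$. Proposition 4.4 completes the proof. ∎

*Proof of Theorem 3.4.* For the construction, combine Propositions 4.1 and 4.3, with $Z=G$, $M=\lceil C/\varepsilon\rceil$ and $\Xi=\pi M$.

For the size bound, take $2m+2$ absorbing states with constant rewards $j/(2m+1)$, for $j=0,\dots,2m+1$. Their sketch values are affinely dependent in $\mathbb R^{2m}$. Hence two mixtures of these states, with disjoint supports, have the same average sketch value. Add two states whose transition laws are these mixtures. They have equal sketch values, and their return laws are at least $1/(2m+1)$ apart. ∎

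## 5 Related work

The update (2) is that of Wenliang et al. (2023), whose analysis concerns the error incurred with a given feature map. Rowland et al. (2019) characterised moments as the exactly Bellman closed expectations. The closest upper bound is the $O(1/k)$ Wasserstein guarantee for $k$ moments of Bringas Miranda et al. (2026), which builds on Kong and Valiant (2017). Theorem 3.3 improves it quadratically at equal depth. Locality was raised by Tano et al. (2020), whose code, without its memory extension, has depth one. Layered predictions also appear in TD networks and general value functions (Sutton and Tanner, 2005; Sutton et al., 2011).

Depth has been studied for sequence models with input-dependent linear recurrences. Cirone et al. (2024) show that chaining diagonal layers restores the expressivity of dense ones, and Heo et al. (2026) analyse depth through Lie algebras. Such models see an individual input sequence. A sketch sees only an average over sequences, so even an arbitrary decoder faces the lower bounds above.

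Several of our tools come from elsewhere. Freezing an easily diagonalised part and truncating an expansion of the rest is the interaction-picture Dyson method, used for Hamiltonian simulation by Low and Wiebe (2018). The exponent two was suggested by the quantum query rate for integrating Lipschitz functions (Novak, 2001). Products of commutators are the classical identities of triangular matrices. Encoding a commutative polynomial in the powers of one matrix, so that it vanishes when eigenvalues coincide, is a device of Formanek (1972). Proposition 4.5 tunes such a polynomial so that its signs align with one Fourier feature of the return.

## 6 Conclusion

For linear sketches at long horizons, the best resolution available at depth $k$ is $k^{-2}$, up to a logarithmic factor. Feedforward wiring attains this rate, and nearly attains it with the optimal number of units.

Some questions remain open. We have not removed the logarithm or the horizon condition from Theorem 3.3(b). The lower bounds do not cover nonlinear updates. Our guarantees concern fixed points, and we have not bounded the sample complexity or the noise sensitivity of the constructions.

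## References

Bellemare, M. G., Dabney, W., and Munos, R. A distributional perspective on reinforcement learning. *ICML*, 2017.

Bellemare, M. G., Dabney, W., and Rowland, M. *Distributional Reinforcement Learning*. MIT Press, 2023.

Bringas Miranda, J., Garivier, A., and Cappé, O. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

Cirone, N. M., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. Theoretical foundations of deep selective state-space models. *NeurIPS*, 2024.

Farahmand, A.-m. Value function in frequency domain and the characteristic value iteration algorithm. *NeurIPS*, 2019.

Formanek, E. Central polynomials for matrix rings. *Journal of Algebra*, 1972.

Heo, G., Ngotiaoco, T., Irie, K., Gershman, S. J., and Sabatini, B. L. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

Kong, W. and Valiant, G. Spectrum estimation from samples. *Annals of Statistics*, 2017.

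Low, G. H. and Wiebe, N. Hamiltonian simulation in the interaction picture. arXiv:1805.00675, 2018.

Morimura, T., Sugiyama, M., Kashima, H., Hachiya, H., and Tanaka, T. Nonparametric return distribution approximation for reinforcement learning. *ICML*, 2010.

Novak, E. Quantum complexity of integration. *Journal of Complexity*, 2001.

Rowland, M., Dadashi, R., Kumar, S., Munos, R., Bellemare, M. G., and Dabney, W. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

Sobel, M. J. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.

Sutton, R. S. and Tanner, B. Temporal-difference networks. *Advances in Neural Information Processing Systems 17*, 2005.

Sutton, R. S., Modayil, J., Delp, M., Degris, T., Pilarski, P. M., White, A., and Precup, D. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. *AAMAS*, 2011.

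Tano, P., Dayan, P., and Pouget, A. A local temporal difference code for distributional reinforcement learning. *NeurIPS*, 2020.

Wenliang, L. K., Delétang, G., Aitchison, M., Hutter, M., Ruoss, A., Gretton, A., and Rowland, M. Distributional Bellman operators over mean embeddings. arXiv:2312.07358, 2023.

## A Proofs

We write $\big[\prod_t(1+\delta_t)\big]_{\le a}$ for the sum of those terms of the expanded product that contain at most $a$ of the factors $\delta_t$.

### Proof of Proposition 4.1

Extend $f$ to an even function of period two. The extension is 1-Lipschitz on $\mathbb R$, so $|\mathbb E_xf(Z)-\mathbb E_xf(G)|\le\delta_1$.

Convolution with the Jackson kernel gives a real trigonometric polynomial $\sum_{|l|\le M}c_le^{i\pi lg}$ that is uniformly within $C/M$ of $f$. The kernel is a probability density, so $|c_l|\le|\hat f(l)|$. Parseval's identity for $f'$ gives $\sum_ll^2|\hat f(l)|^2\le C$. By Cauchy–Schwarz, $\sum_{l\ne0}|c_l|\le C$.

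Substitute the given estimates for $\mathbb E_x[e^{i\pi lZ}]$, using their conjugates when $l<0$. This defines a real-affine readout with the stated error. ∎

### Proof of Proposition 4.2

**The clock.** Let $N=q^4$. Start with $N$ particles. Each survives each step with probability $\gamma$, independently of the others and of the MRP. The number $J_t$ of survivors is a Markov chain with transition matrix
$$K(p,p')=\binom p{p'}\gamma^{p'}(1-\gamma)^{p-p'}.$$
Put $z_t=J_t/N$ and $G'=(1-\gamma)\sum_tz_tR_t$. Since $z_t$ has mean $\gamma^t$ and variance at most $\gamma^t/N$,
$$\mathbb E_x|G'-G|\le(1-\gamma)\sum_t\sqrt{\gamma^t/N}\le2/q^2.\tag{4}$$

We also need a bound on $Y=(1-\gamma)\sum_t\sqrt{z_t}$, namely
$$\|Y\|_{L^q}\le6.\tag{5}$$
Expand $J_t^q$ as a sum over ordered $q$-tuples of surviving particles. Each successive particle is either new or a repeat. Hence $\mathbb EJ_t^q\le\prod_{l=0}^{q-1}(N\gamma^t+l)$, and
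$$\mathbb Ez_t^q\le\gamma^t(\gamma^t+q/N)^{q-1}.$$
Let $t_0$ be the first time with $\gamma^{t_0}<q/N$. Then $\|z_t\|_{L^q}\le2\gamma^t$ for $t<t_0$, and $\|z_{t_0+u}\|_{L^q}\le(2q/N)\gamma^{u/q}$ for $u\ge0$. By the inequalities of Minkowski and Jensen,
$$\|Y\|_{L^q}\le\sqrt2\,\frac{1-\gamma}{1-\gamma^{1/2}}+\sqrt{\frac{2q}N}\,\frac{1-\gamma}{1-\gamma^{1/(2q)}}\le2\sqrt2+2q\sqrt{\frac{2q}N}\le6 .$$

**The units.** Fix $\xi\in[0,q^2/100]$. For $0\le p\le N$, define the group index $j(p)=\lfloor q\sqrt{p/N}\rfloor$ and the phases
$$e_p(r)=\exp\big(i\xi(1-\gamma)r\,p/N\big),\qquad\bar e_p(r)=\exp\big(i\xi(1-\gamma)r\,j(p)^2/q^2\big).$$
Introduce units $U_{p,a}$ for $1\le p\le N$ and $0\le a<q$. Use the conventions $U_{0,a}=1$ for $a\ge0$, and $U_{p,-1}=0$ for all $p$. The units satisfy
$$U_{p,a}(x)=\mathbb E_x\Big[\sum_{p'}K(p,p')\Big(\bar e_p(R)\,U_{p',a}(X')+\big(e_p(R)-\bar e_p(R)\big)U_{p',a-1}(X')\Big)\Big].\tag{6}$$

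**Depth.** Collect the units into blocks indexed by $(j(p),a)$. The coefficient matrix from a block to itself is a scalar of modulus one, which depends on $r$, times a principal submatrix of $K$. That submatrix is triangular with distinct diagonal entries $\gamma^p$. It can therefore be diagonalised by a change of basis within the block that does not depend on $r$.

After these changes of basis, every edge strictly decreases $j+a\in\{0,\dots,2q-1\}$. All diagonal entries have modulus at most $\gamma$. The sketch is thus stable and feedforward, with depth at most $2q$ and $q^5$ units.

**Error.** Put $\delta_t=e_{J_t}(R_t)/\bar e_{J_t}(R_t)-1$. We claim that
$$U_{p,a}(x)=\mathbb E_x\Big[\prod_t\bar e_{J_t}(R_t)\cdot\Big[\prod_t(1+\delta_t)\Big]_{\le a}\;\Big|\;J_0=p\Big].$$
The integrand is bounded by a polynomial in the extinction time of the clock, so it is integrable. Conditioning on the first step shows that these expectations solve (6). The claim follows by uniqueness.

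For $p=N$, the integrand without truncation is $e^{i\xi G'}$. Grouping the omitted terms by their first $q$ factors gives
$$\prod_t(1+\delta_t)-\Big[\prod_t(1+\delta_t)\Big]_{\le q-1}=\sum_{t_1<\dots<t_q}\delta_{t_1}\cdots\delta_{t_q}\prod_{t>t_q}(1+\delta_t).$$
Since $|1+\delta_t|=1$, this has modulus at most $(\sum_t|\delta_t|)^q/q!$.

Next, $0\le p/N-j(p)^2/q^2\le2\sqrt{p/N}/q$, so $\sum_t|\delta_t|\le2\xi Y/q$. Using (5) and $q!\ge(q/e)^q$, we obtain
$$\big|U_{N,q-1}(x)-\mathbb E_x[e^{i\xi G'}]\big|\le\Big(\frac{12e\,\xi}{q^2}\Big)^q\le e^{-q}.\tag{7}$$

**Assembly.** Let $G_b'$ be $G'$ computed from the rewards $R_b,R_{b+1},\dots$, and put
$$Z=(1-\gamma)\sum_{t<b}\gamma^tR_t+\gamma^bG'_b .$$
By (4), $\mathbb E_x|Z-G|\le2\gamma^b/q^2$.

Let $M=\lfloor\gamma^{-b}q^2/(100\pi)\rfloor\ge1$. For each $l\le M$, take the sketch above with $\xi=\pi l\gamma^b$. Set $V_0=U_{N,q-1}$, and append the units
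$$V_u(x)=\mathbb E_x\big[\exp\big(i\pi l(1-\gamma)\gamma^{b-u}R\big)V_{u-1}(X')\big],\qquad u=1,\dots,b.$$
By (7), $V_b(x)$ is within $e^{-q}$ of $\mathbb E_x[e^{i\pi lZ}]$. Since $\gamma^b\ge2^{-q}$, we have $e^{-q}=O(\gamma^b/q^2)$.

The union of these sketches has depth at most $2q+b$ and $M(q^5+b)$ units. Proposition 4.1 gives its accuracy. ∎

### Proof of Proposition 4.3

Put $h=\Xi^{-1/2}$ and $\chi(x,s)=\mathbb E_x[\exp(ie^sG)]$. We must approximate $\chi(x,s)$ for $s\in[0,\Lambda]$. We have $|\chi(x,s)-1|\le e^s$. Iterating (1) gives, for every $t$,
$$\chi(x,s)=\mathbb E_x\Big[\prod_{u<t}\exp\big(i(1-\gamma)e^{s-\beta u}R_u\big)\,\chi(X_t,s-\beta t)\Big].\tag{8}$$

**Short horizons: $\beta>h/2$.** Let $n=\lceil2\Lambda\rceil$ and $\nu=\beta/\lceil30n\Xi\beta\rceil$. Then $1/(60n\Xi)\le\nu\le1/(30n\Xi)$. For $s\in\nu\mathbb Z\cap(-3\Lambda,\Lambda+1]$, introduce a unit
$$U_s(x)=\mathbb E_x\big[\exp(i(1-\gamma)e^sR)\,U_{s-\beta}(X')\big],$$
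with $U_s=1$ for $s\le-3\Lambda$. There are $O(\Xi\Lambda^2)$ units, and the depth is $O(\Lambda/\beta)=O(\sqrt\Xi\Lambda)$. By (8), $|U_s(x)-\chi(x,s)|\le\Xi^{-3}$.

For a general $s\in[0,\Lambda]$, interpolate at $n$ consecutive grid points surrounding $s$. Within complex distance $1/(10\Xi)$ of $(-\infty,\Lambda+1]$ we have $|\chi|\le e$. By Cauchy's estimate, the interpolation error is at most $e(10\Xi n\nu)^n\le e\,3^{-n}$. Errors at the nodes are amplified by at most $2^n$. The total error is $O(1/\Xi)$.

**Long horizons: $\beta\le h/2$.** Put $\kappa=\beta/h\le1/2$. Define
$$s_j=-\Lambda+jh,\qquad I_j=[s_j,s_j+h],\qquad 0\le j\le J=\lceil2\Lambda/h\rceil.$$
We construct functions $F_j(x,\cdot)$ that approximate $\chi(x,\cdot)$ on $I_j$. Each is a trigonometric polynomial of period $6h$, with coefficients affine in the units at $x$. We start from $F_0=F_1=1$, whose error is $O(1/\Xi)$, and build $F_{j+2}$ from $F_j$.

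During this step we use the variable $y=(s-s_j)/h$. The windows $I_j$ and $I_{j+2}$ become $[0,1]$ and $[2,3]$, and the period becomes six. For an interval $I$, the norm $\|\cdot\|_I$ is the supremum over states and over $y\in I$.

*Step 1: multipliers.* Fix two functions of Gevrey class two, meaning that their $l$-th derivatives are bounded by $C^{l+1}(l!)^2$:

- a non-decreasing $\Theta$, equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$;
- a cutoff $\zeta$ with values in $[0,1]$, equal to one on $[0,3]$ and supported in $[-1,4]$.

Let $p(y)=\Theta(y+\kappa)-\Theta(y)$. Then $p$ is non-negative, is $O(\kappa)$, and is supported in $[0,1]$. By telescoping, $\sum_{t\ge0}p(y-\kappa t)=1$ for $y\ge1$.

Let $n=\lceil3\Lambda\rceil$ and $\theta_r=\exp(i(1-\gamma)e^{s_j}r)$. Define three functions on $[-1,5)$, and extend them with period six:
$$A(y)=p(y)e^{-ny},\qquad Q(y)=\zeta(y)e^{ny},$$
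$$\Delta_r(y)=\zeta(y)\Big(\exp\big(i(1-\gamma)e^{s_j}(e^{hy}-1)r\big)-1\Big).$$
Since $e^{s_j}\le\Xi$ and $\beta\Xi h=\kappa$, the last exponent is $O(\kappa)$ for complex $|y|\le6$. Hence $|\Delta_r|\le K_0\kappa$ for an absolute constant $K_0$. We take $\Xi$ large enough that $n\ge2K_0+2$.

By Cauchy's estimate and Leibniz's rule, the $l$-th derivatives of $A/\kappa$, $Q$ and $\Delta_r/\kappa$ are at most $e^{Cn}C^l(l!)^2$. Integrating by parts $l$ times, with $l$ of order $\sqrt{|\omega|}$, bounds their $\omega$-th Fourier coefficients by $e^{Cn-c\sqrt{|\omega|}}$. Their Fourier truncations at a degree $d=O(n^2)$ therefore satisfy
$$|\hat A-A|\le\kappa e^{-10n},\qquad|\hat Q-Q|\le e^{-10n},\qquad|\hat\Delta_r-\Delta_r|\le\kappa e^{-10n}.\tag{9}$$

*Step 2: one stage.* Given a bounded periodic $F$, put $Z_{-1}=0$. For $a=0,\dots,n$, let $Z_a$ be the bounded solution of
$$Z_a(x,y)=A(y)F(x,y)+e^{-n\kappa}\,\mathbb E_x\Big[\theta_R\big(Z_a(X',y-\kappa)+\Delta_R(y)Z_{a-1}(X',y-\kappa)\big)\Big].\tag{10}$$
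Set $\mathcal KF=QZ_n$. Unrolling (10) gives
$$\mathcal KF(x,y)=Q(y)\sum_{t\ge0}e^{-n\kappa t}A(y-\kappa t)\,\mathbb E_x\Big[\prod_{u<t}\theta_{R_u}\Big[\prod_{u<t}\big(1+\Delta_{R_u}(y-\kappa u)\big)\Big]_{\le n}F(X_t,y-\kappa t)\Big].\tag{11}$$
The truncated product has modulus at most $e^{K_0\kappa t}$. Also $|A|\le C\kappa$ and $|Q|\le e^{4n}$. Since $A$ vanishes outside $[0,1]+6\mathbb Z$,
$$\|\mathcal KF\|_{\mathbb R}\le Ce^{4n}\|F\|_{[0,1]}.\tag{12}$$

Now let $y\in[2,3]$. A term of (11) is non-zero only if $y-\kappa t\in[0,1]-6w$ for an integer $w\ge0$. For such a term,
$$Q(y)e^{-n\kappa t}A(y-\kappa t)=e^{-6nw}\,p(y-\kappa t+6w).$$
The terms with $w\ge1$ contribute at most
$$\sum_{w\ge1}e^{-6nw+K_0(3+6w)}\|F\|_{[0,1]}\le Ce^{-n}\|F\|_{[0,1]}.$$

For $w=0$ we have $\kappa t\le3$. Removing the truncation then changes the product by at most $\sum_{a>n}(3K_0)^a/a!\le Ce^{-n}$. All arguments $y-\kappa u$ lie in $[0,3]$, where $\zeta=1$. The untruncated weight is therefore exactly the phase in (8), and it has modulus one. Averaging (8) with the weights $p(y-\kappa t)$ and subtracting gives
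$$\|\mathcal KF-\chi\|_{[2,3]}\le\|F-\chi\|_{[0,1]}+Ce^{-n}\|F\|_{[0,1]}.\tag{13}$$
The existing error enters (13) with factor one, so errors will add across stages.

Define $\hat{\mathcal K}$ in the same way, using $\hat A$, $\hat Q$ and $\hat\Delta_r$. By (9), the truncated product in (11) changes by at most $t\kappa e^{-10n}e^{(K_0+1)\kappa t}$. Since $\sum_t\kappa(1+\kappa t)e^{-\kappa t}=O(1)$,
$$\|\hat{\mathcal K}F-\mathcal KF\|_{\mathbb R}\le Ce^{-6n}\|F\|_{\mathbb R}.\tag{14}$$

*Step 3: chaining the stages.* Set $F_{j+2}=\hat{\mathcal K}F_j$. Suppose that $F_j$ has error at most one on $I_j$, and that $\|F_j\|_{\mathbb R}\le e^{5n}$. Then $|F_j|\le2$ on $I_j$.

For large $\Xi$, (12) and (14) give $\|F_{j+2}\|_{\mathbb R}\le e^{5n}$. By (13) and (14), the error of $F_{j+2}$ on $I_{j+2}$ exceeds that of $F_j$ on $I_j$ by at most $Ce^{-n}$. Since $Je^{-n}=O(1/\Xi)$, induction shows that every $F_j$ has error $O(1/\Xi)$ on its window. The windows cover $[0,\Lambda]$.

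*Step 4: counting.* With the truncated multipliers, each $Z_a$ is a trigonometric polynomial. A stage raises the degree by at most $(n+2)d$, so all degrees are $O(Jnd)$.

Take as units the Fourier coefficients of $Z_a-\hat AF_j$. By (10), they satisfy an equation of the form (2). The shift $y\mapsto y-\kappa$ is diagonal in the Fourier basis. Each unit therefore depends on itself, with a coefficient of modulus $e^{-n\kappa}<1$, and otherwise only on lower orders $a$ and on earlier stages.

The sketch is thus stable and feedforward. Its depth is at most $J(n+1)=O(\sqrt\Xi\Lambda^2)$, and it has $O(J^2n^2d)=O(\Xi\Lambda^6)$ units. ∎

### Proof of Proposition 4.4

Build an MRP in which the state $x_\pm$ draws a word from $P_\pm$ and emits it through a chain of states. The chain ends in an absorbing state $o$ with reward zero. Iterating (2) gives
$$\begin{pmatrix}1\\U(x_\pm)\end{pmatrix}=\mathbb E_{P_\pm}[\tilde B_w]\begin{pmatrix}1\\U(o)\end{pmatrix}.$$
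So (3) implies $U(x_+)=U(x_-)$, which proves the first claim.

For the second claim, fix indices $i,j$. The $(i,j)$ entry of $\mathbb E_{P_+}[\tilde B_w]-\mathbb E_{P_-}[\tilde B_w]$ is a sum over index sequences from $i$ to $j$. Let $\Sigma(S)$ be the contribution of the sequences whose set of visited indices is exactly $S$.

The matrices $\tilde B_r$ have depth at most $k+1$, so $\Sigma(S)=0$ when $|S|>k+1$. Clearly $\Sigma(S)=0$ unless $i,j\in S$. For any other $S$, the sum $\sum_{S'\subseteq S}\Sigma(S')$ is the same entry computed from the principal submatrices on $S$. It vanishes by hypothesis. Induction on $|S|$ gives $\Sigma(S)=0$ for all $S$. ∎

### Proof of Proposition 4.5

**The words.** Put
$$D=\Big\lfloor\frac1{20\beta n\lambda}\Big\rfloor\ge3n^2,\qquad b=D\lambda,\qquad d_{ij}=\Big\lceil\frac D{j-i}\Big\rceil\le\frac{2D}{j-i}\quad(0\le i<j\le n).$$
Draw independent uniform signs $\sigma_{ij}$. For each pair $i<j$, add $d_{ij}$ zeros to gap $i$ if $\sigma_{ij}=1$, and to gap $j$ otherwise. Let $g_0,\dots,g_n$ be the resulting gap lengths. Consider the word
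$$w=0^{g_0}\,r_1^{\,b}\,0^{g_1}\,r_2^{\,b}\cdots r_n^{\,b}\,0^{g_n},$$
where exponents denote repetition. The burst heights $r_l$ are deterministic and are chosen below.

Let $\sigma=\prod_{i<j}\sigma_{ij}$, and let $P_\pm$ be the law of $w$ given $\sigma=\pm1$. All words have the same length
$$T=nb+\sum_{i<j}d_{ij}\le3nD\lambda.$$
Hence $\beta T\le0.15$ and $\gamma^T\ge0.86$.

**The identity.** Let $B,Y_1,\dots,Y_n$ be matrices of size at most $n$. Suppose first that $B$ is diagonalisable, with spectral projections $\Pi_\mu$. By independence of the signs,
$$\mathbb E\big[\sigma\,B^{g_0}Y_1B^{g_1}\cdots Y_nB^{g_n}\big]=\sum_{\mu_0,\dots,\mu_n}\;\prod_{i<j}\frac{\mu_i^{d_{ij}}-\mu_j^{d_{ij}}}2\;\Pi_{\mu_0}Y_1\Pi_{\mu_1}\cdots Y_n\Pi_{\mu_n}.$$
Two of the $n+1$ eigenvalues in each term coincide, so every term is zero. By continuity, the left side vanishes for every $B$. Take $B$ to be the matrix assigned to reward zero, and $Y_l$ to be the $b$-th power of the matrix assigned to $r_l$. This gives (3).

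**The returns.** Burst $l$ starts at time $\bar t_l+W_l$, where $\bar t_l\in[0,T]$ is its mean starting time and
$$W_l=\frac12\sum_{i<l\le j}\sigma_{ij}d_{ij}.$$
At most $h$ pairs in this sum have $j-i=h$. Therefore
$$\mathbb EW_l^2\le\frac14\sum_{h=1}^nh\Big(\frac{2D}h\Big)^2\le D^2\lambda.$$

Choose $r_l=\gamma^{T-\bar t_l}\in(0,1]$. The second derivative of $t\mapsto\gamma^t$ is at most $\beta^2$ on $[0,\infty)$. Taylor's theorem then gives
$$G(w)=(1-\gamma^b)\sum_lr_l\gamma^{\bar t_l+W_l}=G_0-\beta(1-\gamma^b)\gamma^T\sum_lW_l+E,$$
where $G_0$ is a constant and $|E|\le\frac12(1-\gamma^b)\beta^2\sum_lW_l^2$.

Set
$$\xi=\frac{\pi}{D\beta(1-\gamma^b)\gamma^T}.$$
The remainder has little effect at this frequency:
$$\xi\,\mathbb E|E|\le\frac{\pi\beta nD\lambda}{2\gamma^T}<0.1 .$$
Since $\sum_lW_l=\frac12\sum_{i<j}\sigma_{ij}(j-i)d_{ij}$, the linear term contributes the phase $-\sum_{i<j}\sigma_{ij}\alpha_{ij}$, where
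$$\alpha_{ij}=\frac\pi2\cdot\frac{(j-i)d_{ij}}D\in\Big[\frac\pi2,\ \frac\pi2+\frac{\pi n}{2D}\Big].$$
There are at most $n^2$ pairs, and $D\ge3n^2$. Consequently
$$\big|\mathbb E\big[\sigma e^{i\xi G(w)}\big]\big|\ge\prod_{i<j}\sin\alpha_{ij}-0.1\ge1-\frac{\pi^2n^4}{8D^2}-0.1\ge\frac34.$$

The expectations of $e^{i\xi G}$ under $P_+$ and $P_-$ thus differ by at least $3/2$. The function $g\mapsto e^{i\xi g}$ is $\xi$-Lipschitz, so the return laws are at least $3/(2\xi)$ apart in $w_1$. Finally, $1-\gamma^b\ge\beta b/2$ and $D\ge1/(40\beta n\lambda)$. These give
$$\frac1\xi\ge c\,\beta^2D^2\lambda\ge\frac c{n^2\lambda},$$
which proves the claim. ∎
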